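# A Short Proof of the Error Bounds for Bayesian Inverse Problems with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini and Huang showed that, when the prior of a Bayesian inverse problem is learned by a minimum Wasserstein-2 generative model, the Wasserstein-1 error of the posterior decays at the rate of the prior error. We give a short, self-contained proof. Centering the test function at a posterior mean removes the comparison of normalizing constants on which the earlier argument rests. It also removes the need for a lower bound on the random evidence, together with the hypothesis used to obtain one. Three expressions in the original bounds are incorrect as printed. We prove corrected versions and show by two-point examples that corrections are necessary.

**Keywords.** Bayesian inverse problems, generative priors, Wasserstein distance, posterior stability

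**AMS subject classifications.** 62F15, 49Q22

## 1. Introduction

A Bayesian inverse problem (BIP) updates a prior $\mu$ on a parameter space $\mathcal U$ by means of a likelihood potential $\Phi(u;y)$. We keep the data $y$ fixed and omit it from the notation. With $\mu(\psi):=\int\psi\,\mathrm d\mu$, the posterior $\nu$ is given by

$$
\frac{\mathrm d\nu}{\mathrm d\mu}=\frac wZ,\qquad w:=e^{-\Phi},\qquad Z:=\mu(w). \tag{1.1}
$$

The number $Z$ is called the evidence. In data-driven inference $\mu$ is known only through samples, and it is replaced by the output $\widehat\mu$ of a generative model. Formula (1.1) then produces an approximate posterior $\widehat\nu$ with evidence $\widehat Z:=\widehat\mu(w)$.

### 1.1. Problem statement and summary of contributions

Hosseini and Huang [8] prove a stability theorem $\mathcal W_1(\nu,\widehat\nu)\lesssim\mathcal W_2(\mu,\widehat\mu)$ for locally Lipschitz potentials [8, Thm. 2.2]. From it they derive their main high-probability bounds on the posterior error [8, Thms. 3.13 and 3.19]. The evidence $\widehat Z$ has to be controlled twice along the way. The stability theorem relies on a result of [6], whose proof estimates $|Z-\widehat Z|$ in an auxiliary divergence. The resulting constant has a lower bound for $\widehat Z$ in its denominator, and this random quantity must then be kept away from zero.

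> *Our aim is to prove these results without ever comparing $\widehat Z$ with $Z$.*

Our contributions are as follows.

1. We derive the stability theorem from a single identity (Lemma 2.1 and Theorem 2.2). The hypotheses are those of [8]. The constant is at most twice the printed one.
2. The same identity allows us to divide by the deterministic evidence $Z$ in place of $\widehat Z$. This gives the posterior error bounds directly (Theorems 3.4 and 3.6). The Lipschitz assumption on the lower envelope of the likelihood, and the accompanying restriction on $\epsilon$, are no longer needed.
3. We prove the empirical Wasserstein rate that [8] quotes, using one family of grids and Hölder's inequality (Appendix A).
4. We show that the printed bounds require three corrections (Section 4). The stability constant lacks a factor 2, and this factor is optimal. One occurrence of the sampling error must also include the approximation error. A squared first moment in the tail term must be a second moment.

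From optimal transport we use only the existence of optimal couplings, the triangle inequality and Kantorovich–Rubinstein duality.

### 1.2. Literature review

**Perturbation theory of BIPs.** Sprungk [13] proved $\mathcal W_1$ stability with respect to the prior for Lipschitz likelihoods on bounded spaces. Garbuno-Iñigo, Helin, Hoffmann and Hosseini [6, Thm. 3.8] treated locally Lipschitz potentials, and their result is the basis of [8]. They normalize a test function by $\psi(0)=0$, split the error into a numerator term and an evidence term, and estimate each. Similar decompositions appear in [7], and more recently in [12, Thm. 5] for bounded Lipschitz likelihoods and in [11] for posteriors in a latent space. The dependence of such bounds on the evidence is studied in [2].

**Centered test functions.** Subtracting the target mean from a test function is a classical device in importance sampling and particle filtering [1, 3], and we claim no novelty for it. Our observation is that it suffices here, and that the choice of center decides which evidence appears. Applying Cauchy–Schwarz under an optimal coupling, the function $\varphi$ of Section 3.2 and the trimming construction are taken from [8].

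**Error analysis of generative models.** Our prior bound uses the standard argument for minimum distance estimators, as in [8] and [10]. The empirical rate is due to Dereich, Scheutzow and Schottstedt [4]; see also Fournier and Guillin [5]. Matching mass along nested partitions is the usual method [4, 5, 15]. The proofs in [4, 5, 9] treat compact supports first and then sum over annuli. Appendix A avoids the second stage.

### 1.3. Outline

Section 2 proves the stability theorem and Section 3 the bounds for generative priors. Section 4 contains the examples, and Section 5 concludes.

## 2. Posterior perturbations in the Wasserstein-1 distance

We prove a bound that is valid for every coupling of the priors, and then choose the coupling.

### 2.1. A perturbation bound for arbitrary couplings

Let $\mathcal U$ be a separable Banach space. Recall that $\mathcal W_p(\gamma,\gamma')^p$ is the minimum of $\mathbb E\|U-V\|^p$ over couplings $U\sim\gamma$, $V\sim\gamma'$. For measures with finite first moments, duality states that

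$$
\mathcal W_1(\gamma,\gamma')=\sup\{\gamma'(\psi)-\gamma(\psi):\ \psi\text{ is 1-Lipschitz}\}; \tag{2.1}
$$

see [14, Chs. 4–6]. As in [8], we assume throughout that there are continuous functions $f,h>0$ and $\ell\ge0$, and a number $g>0$, such that

$$
h(u)\le w(u)\le g f(u),\qquad |\Phi(u)-\Phi(v)|\le \ell(u,v)\|u-v\|. \tag{2.2}
$$

Here $g$, $h$ and $\ell$ may depend on $y$. These bounds are needed only on a set carrying both priors. We write

$$
f_-(u,v):=f(u)\wedge f(v),\qquad f_+(u,v):=f(u)\vee f(v).
$$

Inside expectations, functions of two variables are evaluated at $(U,V)$.

**Lemma 2.1.** *Suppose $\nu,\widehat\nu$ are well defined and have finite first moments. Let $(U,V)$ be any coupling of $\mu,\widehat\mu$, and put $\rho(u):=\int\|u-z\|\,\nu(\mathrm dz)$. Then*

$$
\widehat Z\,\mathcal W_1(\nu,\widehat\nu)\le g\,\mathbb E\Big[\big(f_-+[\rho(U)\vee\rho(V)]\,\ell f_+\big)\|U-V\|\Big]. \tag{2.3}
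$$

*If $\rho$ is defined with $\widehat\nu$ in place of $\nu$, then (2.3) holds with $Z$ in place of $\widehat Z$.*

*Proof.* Let $\psi$ be 1-Lipschitz. Subtracting a constant, we may assume $\nu(\psi)=0$. Then $|\psi|\le\rho$ and $\mu(\psi w)=0$, so

$$
\widehat Z\,\big(\widehat\nu(\psi)-\nu(\psi)\big)=\mathbb E\big[\psi(V)w(V)-\psi(U)w(U)\big]. \tag{2.4}
$$

If $w(u)\le w(v)$, write

$$
\psi(v)w(v)-\psi(u)w(u)=w(u)\big(\psi(v)-\psi(u)\big)+\psi(v)\big(w(v)-w(u)\big).
$$

Here $w(u)\le gf_-$. The inequality $1-e^{-t}\le t$ gives

$$
0\le w(v)-w(u)\le w(v)|\Phi(u)-\Phi(v)|\le gf_+\ell\,\|u-v\|.
$$

The case $w(v)\le w(u)$ is symmetric. Hence (2.4) is at most the right side of (2.3), and (2.1) gives the first claim. If we arrange $\widehat\nu(\psi)=0$ instead, then (2.4) holds with $Z$ in place of $\widehat Z$, and the second claim follows in the same way. ∎

### 2.2. The bound in terms of the Wasserstein-2 distance

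Let $\pi^\star$ be an optimal $\mathcal W_2$ coupling of $\mu$ and $\widehat\mu$, and set

$$
K(u,v):=[1\vee\ell(u,v)]\,f_+(u,v)\,[1\vee\|u\|\vee\|v\|].
$$

The constant in [8, Thm. 2.2] is

$$
C_{\rm stab}:=\frac{g^2\,\mu\big((1+\|\cdot\|)f\big)}{\mu(h)\,\widehat\mu(h)}\,\|K\|_{L^2(\pi^\star)}.
$$

**Theorem 2.2.** *Let $\mu,\widehat\mu$ have finite second moments. Suppose $(1+\|\cdot\|)f\in L^1(\mu)$ and $h\in L^1(\mu)\cap L^1(\widehat\mu)$. With $m:=\nu(\|\cdot\|)$,*

$$
\mathcal W_1(\nu,\widehat\nu)\le\frac{(2+m)\,g}{\widehat Z}\,\|K\|_{L^2(\pi^\star)}\,\mathcal W_2(\mu,\widehat\mu)\le 2\,C_{\rm stab}\,\mathcal W_2(\mu,\widehat\mu).
$$

*Proof.* The bound has content only if $K\in L^2(\pi^\star)$. In that case both posteriors are well defined and have finite first moments. Since $\rho(u)\le\|u\|+m$,

$$
f_-+[\rho(u)\vee\rho(v)]\,\ell f_+\le K+K+mK.
$$

Lemma 2.1 with $(U,V)\sim\pi^\star$ and Cauchy–Schwarz give the first inequality. The second follows from $\widehat Z\ge\widehat\mu(h)$ and

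$$
2+m\le2(1+m)=\frac{2\,\mu\big((1+\|\cdot\|)w\big)}{Z}\le\frac{2g\,\mu\big((1+\|\cdot\|)f\big)}{\mu(h)}.\qquad∎
$$

*Remark 2.3.* In [8] the bound is stated without the factor 2. Example 4.1 shows that no smaller universal factor is valid. The factor is lost in the proof of [6, Thm. 3.8], where a sum of two terms is replaced by a common upper bound for each. Our first inequality does give the printed constant whenever $2\mu(h)\le g\mu(f)$, because $m\le g\mu(\|\cdot\|f)/\mu(h)$. ◇

## 3. Error analysis for generative priors

From now on $\mathcal U\subseteq\mathbb R^d$, with $d>4$ and $q>2d/(d-2)$. We write $\chi_q(\gamma):=\gamma(\|\cdot\|^q)^{1/q}$, and $\gamma^n$ denotes the empirical measure of $n$ independent samples from $\gamma$. The letter $C$ denotes constants that depend only on $d$ and $q$.

### 3.1. Prior bounds

Let $\eta$ be a reference measure on $\mathbb R^d$. Suppose $\mu=T^\dagger\#\eta$ and $\chi_q(\mu),\chi_q(\eta)<\infty$. Given a class $\widehat{\mathcal T}$ of $L$-Lipschitz maps, the generative prior of [8] is

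$$
\widehat\mu:=\widehat T\#\eta,\qquad \widehat T\in\operatorname*{arg\,min}_{T\in\widehat{\mathcal T}}\mathcal W_2(T\#\eta^M,\mu^N). \tag{3.1}
$$

As in [8], a minimizer is assumed to exist. For $\epsilon>0$ define the approximation error and the failure probability

$$
a:=\inf_{T\in\widehat{\mathcal T}}\|T-T^\dagger\|_{L^2(\eta)},\qquad
p_\epsilon:=\frac{CL\chi_q(\eta)M^{-1/d}}{\epsilon}+\frac{C\chi_q(\mu)N^{-1/d}}{\epsilon}.
$$

We need the following rate, which is the case $p=2$ of [4, Thm. 1]. Appendix A gives a full proof.

**Lemma 3.1.** *For every probability measure $\gamma$ on $\mathbb R^d$ with $\chi_q(\gamma)<\infty$ and every $n\ge1$,*

$$
\mathbb E\,\mathcal W_2^2(\gamma,\gamma^n)\le C\chi_q(\gamma)^2n^{-2/d}.
$$

**Proposition 3.2.** *With probability at least $1-p_\epsilon$, we have $\mathcal W_2(\mu,\widehat\mu)\le a+\epsilon$.*

*Proof.* Put $S:=L\,\mathcal W_2(\eta,\eta^M)+\mathcal W_2(\mu,\mu^N)$. Pushing a coupling forward by an $L$-Lipschitz map multiplies distances by at most $L$. The triangle inequality therefore gives

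$$
\big|\mathcal W_2(T\#\eta^M,\mu^N)-\mathcal W_2(T\#\eta,\mu)\big|\le S\qquad\text{for all }T\in\widehat{\mathcal T}.
$$

Since $\widehat T$ minimizes the first distance,

$$
\mathcal W_2(\widehat\mu,\mu)\le\inf_{T\in\widehat{\mathcal T}}\mathcal W_2(T\#\eta,\mu)+2S\le a+2S.
$$

The last step uses the coupling $(T,T^\dagger)\#\eta$. By Lemma 3.1 and Markov's inequality, $\mathbb P(2S>\epsilon)\le2\,\mathbb ES/\epsilon\le p_\epsilon$. ∎

*Remark 3.3.* In [8] the probability is written as $(1-A)(1-B)$, where $A$ and $B$ are the two summands of $p_\epsilon$. That form, with nonnegative factors, follows on doubling $C$, since $(1-2A)(1-2B)\le1-A-B$ for $A,B\in[0,\frac12]$. If the exact reference $\eta$ is used in (3.1), the same proof works with $S=\mathcal W_2(\mu,\mu^N)$ and no Lipschitz assumption. ◇

### 3.2. Posterior bounds

Following [8], define

$$
\varphi(u,v):=\big(1+\ell(u,v)^2\big)\big(f(u)^2+f(v)^2\big),\qquad \overline\varphi:=\int\varphi(u,u)\,\mu(\mathrm du).
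$$

Lipschitz constants of $\varphi$ refer to the metric $\|u-u'\|+\|v-v'\|$.

#### 3.2.1. Priors with bounded support

We now use the second form of Lemma 2.1, in which $\widehat Z$ does not occur.

**Theorem 3.4.** *In the setting of Section 3.1, suppose $\mu$ and $\widehat\mu$ are carried by a set $\mathcal U$ of diameter $D<\infty$. Suppose $\varphi$ is $\ell_\varphi$-Lipschitz on $\mathcal U\times\mathcal U$. Then for every $\epsilon>0$, with probability at least $1-p_\epsilon$,*

$$
\mathcal W_1(\nu,\widehat\nu)\le\frac gZ\,\big(\overline\varphi+\ell_\varphi(a+\epsilon)\big)^{1/2}\,[1\vee D]\,(a+\epsilon). \tag{3.2}
$$

*Proof.* The function $\varphi$ is bounded, hence so is $f$, and both posteriors are well defined. In the second form of Lemma 2.1 we have $\rho\le D$ on $\mathcal U$. Cauchy–Schwarz in $\mathbb R^2$ gives $f_-+\ell f_+\le\varphi^{1/2}$. Thus, for $(U,V)\sim\pi^\star$,

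$$
Z\,\mathcal W_1(\nu,\widehat\nu)\le g\,[1\vee D]\,\mathbb E\big[\varphi^{1/2}\|U-V\|\big]\le g\,[1\vee D]\,(\mathbb E\varphi)^{1/2}\,\mathcal W_2(\mu,\widehat\mu).
$$

Since $\varphi(U,V)\le\varphi(U,U)+\ell_\varphi\|U-V\|$, we have $\mathbb E\varphi\le\overline\varphi+\ell_\varphi\mathcal W_2(\mu,\widehat\mu)$. Proposition 3.2 completes the proof. ∎

*Remark 3.5.* Theorem 3.13 of [8] also assumes that $h$ is $\ell_h$-Lipschitz. It asserts the bound $C'_{\rm stab}[1\vee D](a+\epsilon)$, where

$$
C'_{\rm stab}=\frac{g}{\mu(h)}\cdot\frac{g\,\mu\big((1+\|\cdot\|)f\big)}{\mu(h)-\ell_h\epsilon}\cdot\big(2\overline\varphi+\ell_\varphi\epsilon\big)^{1/2}. \tag{3.3}
$$

This is meaningful when $\ell_h\epsilon<\mu(h)$. The first factor is at least $g/Z$ and the second is at least 1. So (3.2) implies the printed bound whenever $\ell_\varphi a\le\overline\varphi$. For arbitrary $a$, it implies that bound with $\ell_\varphi(a+\epsilon)$ in place of $\ell_\varphi\epsilon$. Without this change the bound is false; see Example 4.2(a). ◇

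#### 3.2.2. Priors with unbounded support

Let $B_r$ be the closed ball of radius $r\ge1$ about the origin, with $\mu(B_r)>0$. Let $\mu_r:=\mu(\cdot\mid B_r)$ be the trimmed prior, and suppose $\mu_r=T_r^\dagger\#\eta$. A subscript $r$ marks the objects obtained by replacing $(\mu,T^\dagger)$ with $(\mu_r,T_r^\dagger)$. In particular, $\widehat\mu_r$ is trained by (3.1) on samples from $\mu_r$, and $\nu_r=\nu(\cdot\mid B_r)$.

**Theorem 3.6.** *Suppose $Z<\infty$, the measure $\widehat\mu_r$ is carried by $\mathcal U\cap B_r$, and $\varphi$ is $\ell_{\varphi,r}$-Lipschitz on $(\mathcal U\cap B_r)^2$. Then for every $\epsilon>0$, with probability at least $1-p_\epsilon$,*

$$
\mathcal W_1(\nu,\widehat\nu_r)\le\frac{2rg}{Z_r}\big(\overline\varphi_r+\ell_{\varphi,r}(a_r+\epsilon)\big)^{1/2}(a_r+\epsilon)+2\int_{\|u\|>r}\|u\|\,\nu(\mathrm du).
$$

*The last term is at most $\frac2r\,\nu(\|\cdot\|^2)$.*

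*Proof.* Conditioning on $B_r$ cannot increase $\chi_q$. Hence Theorem 3.4, with $D\le2r$, bounds $\mathcal W_1(\nu_r,\widehat\nu_r)$ by the first term with the stated probability. To couple $\nu$ with $\nu_r$, keep $u\sim\nu$ if it lies in $B_r$, and otherwise replace it by an independent draw from $\nu_r$. A replaced point moves by at most $\|u\|+r\le2\|u\|$, so $\mathcal W_1(\nu,\nu_r)$ is bounded by the second term. The triangle inequality gives the result. ∎

*Remark 3.7.* We read [8, Thm. 3.19] as its proof requires, since that proof applies the bounded case to $\mu_r$ on $B_r$. Thus the generated prior is carried by $B_r$, the training loss is $\mathcal W_2$, and the target map is $T_r^\dagger$. The printed statement has $\mathcal W_1$ and $T^\dagger$ in the last two places. The constants compare as in Remark 3.5. The printed tail term $\frac2r\nu(\|\cdot\|)^2$ is too small; see Example 4.2(b). ◇

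## 4. Examples

These examples justify our departures from the printed bounds and play no part in the proofs. In each, $\Phi$ is smooth, $f=h=w$ and $g=1$. We take $\ell(u,v)$ to be the maximum of $\|\nabla\Phi\|$ on the segment $[u,v]$. Then (2.2) holds, and $h$ and $\varphi$ are Lipschitz on bounded sets.

**Example 4.1 (the factor 2 is optimal).** Let $\mathcal U=\mathbb R$, $p\in(0,1)$ and $b:=p^{2/3}$. Choose $\Phi$ equal to $-\log b$ near $0$ and to $1-u$ near $1$. For small $t>0$ take

$$
\mu=(1-p)\delta_0+p\,\delta_1,\qquad\widehat\mu=(1-p)\delta_0+p\,\delta_{1-t}.
$$

The optimal coupling is the monotone one, so $\mathcal W_2(\mu,\widehat\mu)=t\sqrt p$. Moreover $K(0,0)=b$ and $K(1,1-t)=1$. With $Z=(1-p)b+p$ and $m=p/Z$, this gives

$$
C_{\rm stab}=\frac{1+m}{\widehat Z}\big((1-p)b^2+p\big)^{1/2}.
$$

The mean of $\nu$ is $m$, while the mean of $\widehat\nu$ is

$$
\frac{(1-t)\,p\,e^{-t}}{(1-p)b+p\,e^{-t}}=m-m(2-m)\,t+O(t^2).
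$$

The distance $\mathcal W_1$ dominates the difference of the means, and $\widehat Z\to Z$ as $t\to0$. Therefore

$$
\liminf_{t\downarrow0}\frac{\mathcal W_1(\nu,\widehat\nu)}{C_{\rm stab}\,\mathcal W_2(\mu,\widehat\mu)}\ge\frac{2-m}{1+m}\Big(1+\frac{(1-p)b^2}{p}\Big)^{-1/2}.
$$

As $p\to0$, both $m$ and $b^2/p$ tend to $0$, so the right side tends to $2$.

**Example 4.2 (the other two corrections).** Let $e\in\mathbb R^d$ be a unit vector and $\eta=(1-p)\delta_0+p\,\delta_{2e}$. Choose $\Phi=0$ on $B_1$, with $w(2e)=(1-p)/(7p)$. The posterior for the prior $\eta$ is $\frac78\delta_0+\frac18\delta_{2e}$, whose $\mathcal W_1$ distance from $\delta_0$ is $\frac14$.

In both cases below $\widehat{\mathcal T}$ has one element, so the error does not depend on the samples. Taking $M$ and $N$ large, we may therefore let $\epsilon\to0$ in the printed bounds.

(a) Let $\mathcal U=B_2$, $\mu=\delta_0$, $T^\dagger=0$ and $\widehat{\mathcal T}=\{\mathrm{id}\}$. The posterior error is $\frac14$. Here $a=2\sqrt p$ and $D=4$, and (3.3) tends to $2$. The bound printed in [8, Thm. 3.13] thus tends to $16\sqrt p$, which is less than $\frac14$ for small $p$.

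(b) Let $\mathcal U=\mathbb R^d$, $\mu=\eta$, $T^\dagger=\mathrm{id}$, $r=1$ and $\widehat{\mathcal T}=\{0\}$. Then $\widehat\nu_r=\delta_0$, and the error is again $\frac14$. The constant printed in [8, Thm. 3.19] is $2r$ times (3.3) for $\mu_r$, and tends to $4$. The approximation error is at most $2\sqrt p$, whether it is measured against $T^\dagger$ or $T^\dagger_r$. The printed tail term equals $\frac18$. The limiting bound is therefore at most $8\sqrt p+\frac18$, which is less than $\frac14$ for small $p$.

## 5. Conclusion

The posterior bounds of [8], with corrected constants, follow from the identity (2.4) and the standard bound for a minimum distance estimator. Centering at the true posterior gives the stability theorem. Centering at the approximate posterior gives the high-probability bounds, with only one power of the true evidence in the denominator. Dimension enters only through Lemma 3.1, so any other empirical $\mathcal W_2$ rate for $\mu$ and $\eta$ transfers to the posterior by the same argument.

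## Appendix A. Proof of Lemma 3.1

By equivalence of norms we may use the maximum norm $|\cdot|$. The case $\gamma=\delta_0$ is trivial, so by scaling we may assume $\chi_q(\gamma)=1$. The hypotheses $d>4$ and $q>2d/(d-2)$ say exactly that there is an $\alpha$ with

$$
\frac2d<\alpha<\frac12\wedge\frac{q}{q+d}.
$$

For $k\ge0$, partition $\mathbb R^d$ into the cubes $s_k\big(j+[-\frac12,\frac12)^d\big)$, $j\in\mathbb Z^d$, where $s_k:=3^kn^{-1/d}$. These partitions are nested, and their central cubes ($j=0$) exhaust $\mathbb R^d$. Write $\sum'$ for the sum over noncentral cubes of level $k$. Since $\gamma-\gamma^n$ has total mass zero,

$$
\Delta_k:=\sum_{Q\text{ of level }k}\big(\gamma(Q)-\gamma^n(Q)\big)_+\le{\sum}'\,|\gamma(Q)-\gamma^n(Q)|.
$$

In particular $\Delta_k\to0$ as $k\to\infty$.

**The coupling.** At step $k=0,1,\dots$, match as much of the remaining mass as possible inside each cube $Q$ of level $k$. Explicitly, if $\sigma,\sigma'$ are the unmatched parts of $\gamma,\gamma^n$ in $Q$, use the plan $\sigma\otimes\sigma'/(\sigma(Q)\vee\sigma'(Q))$, with $0/0=0$.

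Earlier steps removed equal masses from the two measures in $Q$. Hence the mass of each measure left after step $k$ is $\Delta_k$, and the plans sum to a coupling. Mass matched at step $k$ moves by at most $s_k$, so

$$
\mathcal W_2^2(\gamma,\gamma^n)\le s_0^2+\sum_{k\ge0}s_{k+1}^2\Delta_k. \tag{A.1}
$$

**The unmatched mass.** Since $n\gamma^n(Q)$ is binomial and $0<\alpha<\frac12$,

$$
\mathbb E|\gamma(Q)-\gamma^n(Q)|\le2\gamma(Q)\wedge\sqrt{\gamma(Q)/n}\le2n^{-\alpha}\gamma(Q)^{1-\alpha}.
$$

Put $b_Q:=1+\inf_{u\in Q}|u|$ and $\beta:=q(1-\alpha)/\alpha$, so that $\beta>d$. On a noncentral cube we have $b_Q\le1+|u|\le3b_Q$. Hölder's inequality therefore gives

$$
\begin{aligned}
{\sum}'\gamma(Q)^{1-\alpha}
&\le\Big({\sum}'\gamma(Q)\,b_Q^{\,q}\Big)^{1-\alpha}\Big({\sum}'b_Q^{-\beta}\Big)^{\alpha}\\
&\le2^{q(1-\alpha)}\Big(\frac{3^\beta}{s_k^d}\int_{\mathbb R^d}\frac{\mathrm du}{(1+|u|)^\beta}\Big)^{\alpha}=Cs_k^{-d\alpha}.
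\end{aligned}
$$

Thus $\mathbb E\Delta_k\le C(ns_k^d)^{-\alpha}=C\,3^{-kd\alpha}$. Substituting into (A.1),

$$
\mathbb E\,\mathcal W_2^2(\gamma,\gamma^n)\le n^{-2/d}\Big(1+9C\sum_{k\ge0}3^{k(2-d\alpha)}\Big).
$$

The series converges because $d\alpha>2$. ∎
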